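\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\tO}{\widetilde{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\baselineskip 6mm

\begin{center}
{\LARGE\bf An Exact Sequential Algorithm for the Smallest\\[2mm]
Enclosing Ball of an Ill-Conditioned Point Set}\\[5mm]
\large Claude. Autonomous unpublished manuscript\\[5mm]
\end{center}

\begin{abstract}
This paper studies the exact computation of the center $Q^\ast$ of the SEB (smallest enclosing ball) of $n$ affinely independent points. Nakagawa and Takei gave a recurrence formula that approximates the barycentric coordinate of the equidistant point in $O(\kappa n^2\log(1/\epsilon))$ operations, where $\kappa\geq n-2$ is determined by the slowest mode of the recurrence. Its limit gives $Q^\ast$ only when the equidistant point lies in the convex hull. We construct a deterministic algorithm that needs no such assumption and finds the barycentric coordinate of $Q^\ast$ exactly in $\tO(n^3+\kappa^{1/3}n^{7/3})$ arithmetic operations. More precisely, let $K_j$ be the condition number that remains after discarding $j$ eigenvalues. For every $j$, the complexity is $\tO(n^2\sqrt{K_j}+(j+1)n^3)$, and the discarded eigenvalues enter only through logarithms. The classical variable-fixing scheme calls an approximate solver up to $n$ times. We reduce this number to $\tO(j+1)$, and do the remaining work with $\tO(n\sqrt{K_j})$ steps of a multiplicative recurrence formula. With fast matrix multiplication, the algorithm is subcubic for $\kappa\leq n^{11/4-c}$, and it improves polynomially on variable fixing with the fastest known solvers for $\kappa\leq n^{7/2-c}$, where $c>0$ is any constant.
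\end{abstract}

\section{Introduction}
Let $P^1,\dots,P^n$ be points of $\mathbb R^d$ and put $\Phi\triangleq(P^1,\dots,P^n)$. The center $Q^\ast$ of their SEB (smallest enclosing ball) is the solution of
\begin{align}
\min_{Q\in\mathbb R^d}\max_{1\leq i\leq n}\|P^i-Q\|^2 .
\end{align}
It can be written as $Q^\ast=\Phi\bm\lambda^\ast$ with $\bm\lambda^\ast$ in the probability simplex $\Delta^n$. We say that the {\it rank condition} holds if the points are affinely independent. In that case $\bm\lambda^\ast$ is unique. Our aim is to compute it exactly, and in particular to decide which points have $\lambda^\ast_i>0$.

\subsection{Recurrence Formula of Nakagawa and Takei}
Assume the rank condition and $P^i\neq\bm0$ for all $i$. Nakagawa and Takei \cite{NT} derived, by analogy with the Arimoto-Blahut algorithm, a recurrence formula $\bm\lambda^{N+1}=R\bm\lambda^N+\bm c$ with
\begin{align}
R=I-\Omega\,{^t}\Phi\Phi,\quad
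\Omega=\frac1n\left(D-\frac{D\bm1{^t}\bm1D}{{\rm tr}\,D}\right),\quad
D={\rm diag}\left(\|P^i\|^{-2}\right).\label{eqn:R}
\end{align}
Their main result \cite[Theorems 5--7]{NT} is the following. The eigenvalues of $R$ satisfy $1=\eta_1>\eta_2\geq\dots\geq\eta_n\geq0$. The sequence $\bm\lambda^N$ converges to the barycentric coordinate $\widetilde{\bm\lambda}$ of the point $\widetilde Q$ of the affine hull that is equidistant from all $P^i$. An error $\epsilon$ is reached in
\begin{align}
O\left(\kappa n^2\log(1/\epsilon)\right),\quad\kappa\triangleq1/\ln(1/\eta_2),\label{eqn:old}
\end{align}
operations.

Three points are left open by this theorem. The limit equals $\bm\lambda^\ast$ only if $\widetilde{\bm\lambda}\in\Delta^n$. The bound diverges as $\epsilon\to0$, and no accuracy fixed in advance identifies the supporting points, as a nearly right triangle shows. Finally, a single eigenvalue close to 1 makes $\kappa$ arbitrarily large \cite[Appendix B]{NT}.

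\subsection{Algorithm in this Study}
We write the optimality condition as a fixed point equation $\bm z=S|\bm z|+\bm b$, where $S$ is a Cayley transform of $I-R$. The task is then to find the signs of the solution. Each known sign allows one step of Gaussian elimination.

The components of the solution may lie on $n$ widely separated scales, so an approximate solution may reveal only one sign. However, when few signs are revealed, the remaining solution is almost sparse. We give a recurrence formula that finds an almost $k$-sparse solution in a number of steps proportional to $k$ and to the {\it square root} of the condition number. Eigenvalues outside a chosen interval can obstruct this recurrence, but a determinant argument shows that each of them does so only logarithmically often on average.

\subsection{Achievements of this Study}
Put $\rho_i\triangleq1-\eta_i$. For $0\leq j\leq n-2$, define
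\begin{align}
K_j\triangleq\min\left\{\rho_{l'}/\rho_l\,\middle|\,2\leq l\leq l'\leq n,\ l'-l=n-2-j\right\}.\label{eqn:Kj}
\end{align}
This is the smallest condition number obtainable by discarding $j$ of $\rho_2,\dots,\rho_n$. Let $\theta\triangleq\max_i\|P^i\|/\min_i\|P^i\|$. The notation $\tO$ hides a fixed power of $\log(n\kappa\theta)$.

In Theorem \ref{the:main}, we prove under the rank condition that $\bm\lambda^\ast$ can be computed exactly and deterministically in
\begin{align}
\min_j\ \tO\left(n^2K_j^{1/2}+(j+1)n^3\right)\label{eqn:new1}
\end{align}
operations with ordinary matrix multiplication, and in
\begin{align}
n^{o(1)}\min_j\ \tO\left(n^2K_j^{1/2}+n^{5/2}K_j^{1/4}+(j+1)n^{9/4}\right)\label{eqn:new2}
\end{align}
operations with fast matrix multiplication. In terms of $\kappa$ alone, these are at most
\begin{align}
\tO\left(n^3+\kappa^{1/3}n^{7/3}\right)\quad\text{and}\quad
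n^{o(1)}\,\tO\left(\kappa^{1/5}n^{49/20}+\kappa^{1/3}n^{25/12}\right),\label{eqn:new3}
\end{align}
respectively. The algorithm has the following features.

- Exact Center: The output is $\bm\lambda^\ast$ whether or not $\widetilde{\bm\lambda}\in\Delta^n$. The bounds contain no $\epsilon$. They do not depend on how small a positive $\lambda_i^\ast$ is, or on how close the other points are to the sphere.

- Dependence on $\kappa$: Since $\kappa\geq n-2$, the first bound in (\ref{eqn:new3}) is $\tO(\kappa n^2)$, which is the cost of one digit in (\ref{eqn:old}) up to logarithms. If $\kappa$ is large because of a few eigenvalues, it enters only through logarithms.

The improvement concerns exact computation, measured in real arithmetic operations. When only a few digits are wanted, the approximate methods of Section \ref{sec:previous} remain faster. We keep the rank condition of \cite{NT}.

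\section{Previous Research}
\label{sec:previous}
The exact algorithm of Welzl \cite{Welzl} is linear in $n$, but its bound is exponential in $d$. The pivoting method of Fischer, G\"artner and Kutz \cite{FGK} is fast in practice and comes with no polynomial bound. For $(1+\epsilon)$-approximation, the algorithms of \cite{ALY},\cite{CJJS} have bounds polynomial in $1/\epsilon$.

Several methods need a fixed amount of work per digit. This amount is $O(n^2\sqrt{K_0})$ for the accelerated gradient method \cite{Nes}. It is $\tO(n^{3/2}\sqrt\kappa)$ for accelerated coordinate descent \cite{LS},\cite{LLX}, if we disregard the equality constraint. For interior point methods \cite{vdB},\cite{JKZ}, it is essentially the cost of a matrix product, which is now $n^{9/4+o(1)}$ \cite{OAI}.

Tardos \cite{Tar} showed how to obtain exact solutions by repeatedly solving approximately and fixing one variable. Her scheme was extended to quadratic programs in \cite{GS},\cite{CLM}. Combining up to $n$ such rounds with the above solvers gives
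\begin{align}
\tO\left(\min\left\{n^3\sqrt{K_0},\ n^{5/2}\sqrt\kappa,\ n^{13/4+o(1)}\right\}\right),\label{eqn:baseline}
\end{align}
where the last term is $n^4$ with ordinary matrix multiplication. This is the best bound for our problem that we can derive from the literature, and it is never subcubic. Fujishige, Kitahara and V\'egh \cite{FKV} bound exact active set methods by larger polynomials in the dimension and a circuit imbalance measure. For linear programming, a strongly polynomial bound $O(nm^2+m^{50})$ has recently appeared \cite{SP}.

The bound (\ref{eqn:new2}) is polynomially smaller than each of the first two terms of (\ref{eqn:baseline}). It matches the third term at $j=n-2$. It is polynomially smaller than the third term if $\kappa\leq n^{7/2-c}$, and also if $K_j\leq n^{5/2-c}$ for some $j\leq n^{1-c}$. With ordinary multiplication, $K_0=n^2$ and $\kappa=n^3$, the bound falls from $\tO(n^4)$ to $\tO(n^3)$.

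We use the following ideas from earlier work. The fixed point form is the modulus formulation of van Bokhoven \cite{vB}, a case of Peaceman-Rachford splitting \cite{LM}. Radons \cite{Rad} solved such equations by signed Gaussian elimination under conditions such as $\|S\|_\infty<1/2$. Charging the work at each scale to the variables fixed at that scale goes back to Orlin's flow algorithm \cite{Orl}.

The closest precedent of our recurrence formula is due to Jiang, Kyng and Z\"ocklein \cite{JKZ}. They solve a smoothed fixed point equation by randomized coordinate mirror descent, using cocoercivity and updating large coordinates more often. We apply this principle deterministically to the nonsmooth equation, with a number of steps governed by the sparsity of the solution. The multiplicative update itself is from \cite{KW},\cite{CMS}, restarting with thresholding is as in \cite{JKT}, and bounding a sum of leverage scores by a determinant is as in \cite{CMP}.

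\section{Formulation of the Problem}
From now on, we assume the rank condition, $n\geq3$, and $p_i\triangleq\|P^i\|>0$. We scale the points so that $\max_ip_i=1$, which changes neither $R$ nor $\bm\lambda^\ast$.

The inner product is $(\cdot,\cdot)$, the Euclidean and spectral norms are $\|\cdot\|$, and $|\bm z|$ is the vector of absolute values. For symmetric matrices, $X\leq X'$ means that $X'-X$ is non-negative definite. An operation is an arithmetic operation, a square root, or a comparison of real numbers. As in (\ref{eqn:old}), the cost of forming ${^t}\Phi\Phi$ is not counted. It is that of $\lceil d/n\rceil$ products of $n\times n$ matrices.

\subsection{Scaled Coordinates}
Define
\begin{align}
G\triangleq D^{1/2}\,{^t}\Phi\Phi D^{1/2},\quad
\bm a\triangleq\frac{D^{1/2}\bm1}{\|D^{1/2}\bm1\|},\quad
\Pi\triangleq I-\bm a{^t}\bm a,
\end{align}
and put $x_i^\ast\triangleq p_i\lambda_i^\ast$, $\widetilde x_i\triangleq p_i\widetilde\lambda_i$. The matrix $G$ is a Gram matrix of unit vectors, and $a_i\geq1/(\sqrt n\,\theta)$. By \cite[Theorem 3]{NT}, $\bm\lambda^\ast$ minimizes $\|\Phi\bm\lambda-\widetilde Q\|^2$ over $\Delta^n$. Hence $\bm x^\ast$ solves
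\begin{align}
\min\left\{{^t}(\bm x-\widetilde{\bm x})\Pi G\Pi(\bm x-\widetilde{\bm x})\,\middle|\,\bm x\geq\bm0,\ (\bm a,\bm x-\widetilde{\bm x})=0\right\}.\label{eqn:QP}
\end{align}

\begin{lemma}
\label{lem:eigen}
The eigenvalues of $\Pi G\Pi/n$ on $\bm a^\perp$ are $\rho_2,\dots,\rho_n$. Moreover, $\sum_i\rho_i\leq1$ and $n-1\leq1/\rho_2\leq\kappa+1$.
\end{lemma}
\noindent{\bf Proof:} From (\ref{eqn:R}), $\Omega=D^{1/2}\Pi D^{1/2}/n$. Thus $I-R$ is similar to $\Pi G/n$, which has the same eigenvalues as $\Pi G\Pi/n$. The eigenvalue $\rho_1=0$ belongs to $\bm a$. The trace is at most ${\rm tr}\,G/n=1$, so $(n-1)\rho_2\leq1$. Finally, $\ln(1/\eta_2)\leq\rho_2/(1-\rho_2)$ gives $\kappa\geq1/\rho_2-1$.\hfill$\square$

\subsection{Matrix Multiplication and Approximate Solver}
By {\it fast matrix multiplication} we mean the following two results \cite{OAI},\cite{Uzn},\cite{ABZ}. Two real $n\times n$ matrices can be multiplied in $n^{9/4+o(1)}$ operations. For $p\leq\lceil\sqrt n\,\rceil$, an $n\times p$ matrix and a $p\times n$ matrix can be multiplied in $n^{2+o(1)}$ operations.

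We write $\mathcal M=n^3$ for ordinary multiplication and $\mathcal M=n^{9/4+o(1)}$ for fast multiplication. By block recursion, inverses and Cholesky factors cost $O(\mathcal M)$ operations. The next lemma is a routine consequence of \cite{vdB}.

\begin{lemma}
\label{lem:solver}
Let $0<\delta\leq1/n$. Let $X$ be a symmetric matrix of order at most $n$ with eigenvalues in $[\delta,1/\delta]$, and let $\|\bm q\|\leq1/\delta$. A point within distance $\delta$ of the minimizer of $\frac12{^t}\bm xX\bm x+(\bm q,\bm x)$ over $\bm x\geq\bm0$ can be computed deterministically in $\mathcal M\log^{O(1)}(1/\delta)$ operations.
\end{lemma}
\noindent{\bf Proof:} See \ref{app:A}.\hfill$\square$

\subsection{Parameters}
We use the constants
\begin{align}
\xi\triangleq2\sum_{i=2}^n\frac1{\rho_i},\quad
\Lambda\triangleq2n\theta^2\xi,\quad
B\triangleq200n\Lambda,\quad
\ell\triangleq4+2\lceil\log_2n\rceil .
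\end{align}
The value $\xi$ is obtained from the trace of $(\Pi G\Pi/n+\bm a{^t}\bm a)^{-1}$. By Lemma \ref{lem:eigen}, $\log\Lambda=\tO(1)$. A {\it solver call} means an application of Lemma \ref{lem:solver} with $\delta=B^{-\ell-1}$. It costs $\tO(\mathcal M)$ operations.

The algorithm has three further parameters $\alpha,\beta,m$, where $1/\xi\leq\alpha\leq\beta\leq1$ and $m$ is an integer with $1\leq m\leq2n$. We put $K\triangleq\beta/\alpha$. The triple $(\alpha,\beta,m)$ is called {\it admissible} if fewer than $m$ of $\rho_2,\dots,\rho_n$ lie outside $[\alpha,\beta]$. Admissibility is needed only for the complexity, not for correctness.

\section{Fixed Point Formulation of the Optimality Condition}
\subsection{Cayley Transform}
Put $M\triangleq\Pi G\Pi/(n\sqrt{\alpha\beta})$. By the Karush-Kuhn-Tucker condition for (\ref{eqn:QP}), there is $\tau\in\mathbb R$ such that
\begin{align}
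\bm w^\ast\triangleq M(\bm x^\ast-\widetilde{\bm x})+\tau\bm a\geq\bm0,\quad(\bm w^\ast,\bm x^\ast)=0.\label{eqn:KKT}
\end{align}
Define
\begin{align}
\bm z^\ast\triangleq\bm x^\ast-\bm w^\ast,\quad
S\triangleq2\Pi(I+M)^{-1}-I,\quad
\bm b\triangleq(I-S)\widetilde{\bm x}.
\end{align}
Then $|\bm z^\ast|=\bm x^\ast+\bm w^\ast$ and $\lambda_i^\ast=\max\{z_i^\ast,0\}/p_i$.

\begin{lemma}
\label{lem:fixed}
We have $\bm z^\ast=S|\bm z^\ast|+\bm b$.
\end{lemma}
\noindent{\bf Proof:} From (\ref{eqn:KKT}), $|\bm z^\ast|-\widetilde{\bm x}=(I+M)(\bm x^\ast-\widetilde{\bm x})+\tau\bm a$. Since $M\bm a=\bm0$ and $\bm x^\ast-\widetilde{\bm x}\perp\bm a$, the matrix $\Pi(I+M)^{-1}$ maps this vector to $\bm x^\ast-\widetilde{\bm x}$. Therefore $S(|\bm z^\ast|-\widetilde{\bm x})=2\bm x^\ast-|\bm z^\ast|-\widetilde{\bm x}=\bm z^\ast-\widetilde{\bm x}$.\hfill$\square$

\medskip

The matrix $S$ is symmetric and $S\bm a=-\bm a$. Its eigenvalues on $\bm a^\perp$ are $s_i=(1-\mu_i)/(1+\mu_i)$, where $\mu_i\triangleq\rho_i/\sqrt{\alpha\beta}\in[1/\xi,\xi]$. Since $1-s_i^2=4\mu_i/(1+\mu_i)^2\geq\min\{\mu_i,1/\mu_i\}$, we have
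\begin{align}
1-s_i^2\geq1/\xi\ \ (2\leq i\leq n),\qquad 1-s_i^2\geq1/\sqrt K\ \ \text{if }\rho_i\in[\alpha,\beta].\label{eqn:si}
\end{align}
The next lemma controls the remaining direction $\bm a$.

\begin{lemma}
\label{lem:pin}
If $\bm v\in\mathbb R^n$ satisfies $(S\bm v)_i=v_i$ for some $i$, then
\begin{align}
\|\bm v\|^2\leq\Lambda\left(\|\bm v\|^2-\|S\bm v\|^2\right).
\end{align}
\end{lemma}
\noindent{\bf Proof:} Write $\bm v=c\bm a+\bm u$ with $\bm u\perp\bm a$. The assumption gives $2|c|a_i=|(S\bm u-\bm u)_i|\leq2\|\bm u\|$, so $\|\bm v\|^2\leq(n\theta^2+1)\|\bm u\|^2$. From (\ref{eqn:si}), $\|\bm u\|^2\leq\xi(\|\bm v\|^2-\|S\bm v\|^2)$.\hfill$\square$

\subsection{Elimination of Known Signs}
Let $E$ be a set of indices $i$ for which $z_i^\ast\neq0$ and the sign $\sigma_i$ of $z^\ast_i$ is known. We always assume that $\sigma_i=+1$ for at least one $i\in E$. Let $U$ be the complement of $E$, and put $\Sigma\triangleq{\rm diag}(\sigma_i)_{i\in E}$ and $\bm z^\circ\triangleq\bm z^\ast_U$. Subscripts $E,U$ denote blocks. Define
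\begin{align}
S'\triangleq S_{UU}+S_{UE}(\Sigma-S_{EE})^{-1}S_{EU},\quad
\bm b'\triangleq\bm b_U+S_{UE}(\Sigma-S_{EE})^{-1}\bm b_E.\label{eqn:reduced}
\end{align}

\begin{lemma}
\label{lem:reduced}
The matrix $\Sigma-S_{EE}$ is invertible, and
\begin{align}
\bm z^\circ=S'|\bm z^\circ|+\bm b',\qquad
|\bm z_E^\ast|=(\Sigma-S_{EE})^{-1}(S_{EU}|\bm z^\circ|+\bm b_E).\label{eqn:back}
\end{align}
Every $\bm y\in\mathbb R^U$ has an extension $\bm v\in\mathbb R^n$ such that $(S\bm v)_U=S'\bm y$ and
\begin{align}
\mathcal D(\bm y)\triangleq\|\bm y\|^2-\|S'\bm y\|^2=\|\bm v\|^2-\|S\bm v\|^2\geq\|\bm v\|^2/\Lambda.\label{eqn:D}
\end{align}
In particular, $\|S'\|\leq1-1/(2\Lambda)$.
\end{lemma}
\noindent{\bf Proof:} Lemma \ref{lem:pin} applies to every $\bm v$ with $(S\bm v)_E=\Sigma\bm v_E$, because some $\sigma_i$ is $+1$. If also $\bm v_U=\bm0$, then $\|S\bm v\|\geq\|\bm v\|$, and hence $\bm v=\bm0$. This proves invertibility. Substituting $\bm z_E^\ast=\Sigma|\bm z_E^\ast|$ into Lemma \ref{lem:fixed} gives (\ref{eqn:back}).

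Given $\bm y$, take $\bm v_U=\bm y$ and $\bm v_E=(\Sigma-S_{EE})^{-1}S_{EU}\bm y$. Then $(S\bm v)_E=\Sigma\bm v_E$ and $(S\bm v)_U=S'\bm y$, which gives (\ref{eqn:D}). Since $\|\bm v\|\geq\|\bm y\|$, we obtain $\|S'\|^2\leq1-1/\Lambda$.\hfill$\square$

\medskip

For $\bm z\in\mathbb R^U$, define the {\it residual} and the {\it certified set} by
\begin{align}
F(\bm z)\triangleq\bm z-S'|\bm z|-\bm b',\qquad
Y(\bm z)\triangleq\left\{i\in U\,\middle|\,|z_i|>2\Lambda\|F(\bm z)\|\right\}.
\end{align}

\begin{lemma}
\label{lem:certificate}
We have
\begin{align}
\|\bm z-\bm z^\circ\|/(2\Lambda)\leq\|F(\bm z)\|\leq2\|\bm z-\bm z^\circ\|.\label{eqn:residual}
\end{align}
If $i\in Y(\bm z)$, then $z_i^\circ$ is nonzero and has the sign of $z_i$. If $|z_i^\circ|>5\Lambda\|\bm z-\bm z^\circ\|$, then $i\in Y(\bm z)$.
\end{lemma}
\noindent{\bf Proof:} We have $F(\bm z)=(\bm z-\bm z^\circ)-S'(|\bm z|-|\bm z^\circ|)$. The last term has norm at most $(1-1/(2\Lambda))\|\bm z-\bm z^\circ\|$, which gives (\ref{eqn:residual}). If $i\in Y(\bm z)$, then $|z_i|>\|\bm z-\bm z^\circ\|$, so the signs agree. If $|z_i^\circ|>5\Lambda\|\bm z-\bm z^\circ\|$, then $|z_i|>4\Lambda\|\bm z-\bm z^\circ\|\geq2\Lambda\|F(\bm z)\|$.\hfill$\square$

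\subsection{Separation of Slow Modes}
Let $t$ be the smallest power of two with $t\geq\sqrt K\lceil\log_2(n\Lambda)\rceil$, and define
\begin{align}
H\triangleq I+\Lambda S^{2t},\qquad A\triangleq(H_{UU})^{-1}.
\end{align}
The matrix $H$ is computed once by repeated squaring. We have $H\geq I$ and $O\leq A\leq I$. The role of $A$ is to suppress the directions in which $S$ contracts slowly.

\begin{lemma}
\label{lem:g}
Put $g(\bm z)\triangleq(F(\bm z),\bm z-\bm z^\circ)$. For all $\bm z\in\mathbb R^U$,
\begin{align}
\|F(\bm z)\|^2\leq2g(\bm z),\qquad\|A(\bm z-\bm z^\circ)\|^2\leq10\,t\,g(\bm z).\label{eqn:g}
\end{align}
\end{lemma}
\noindent{\bf Proof:} Put $\bm e=\bm z-\bm z^\circ$, $\bm y=|\bm z|-|\bm z^\circ|$ and $F=F(\bm z)=\bm e-S'\bm y$. Since $\|\bm y\|\leq\|\bm e\|$,
\begin{align}
2g(\bm z)=\|F\|^2+\|\bm e\|^2-\|S'\bm y\|^2\geq\|F\|^2+\mathcal D(\bm y).\label{eqn:coco}
\end{align}
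This proves the first inequality.

An eigenvalue $s$ of $S$ satisfies either $2t(1-s^2)\geq1$ or, by Bernoulli's inequality, $s^{2t}\geq1/2$. Hence $H^{-1}\leq2t(I-S^2)+(2/\Lambda)I$. For the extension $\bm v$ of $\bm y$, (\ref{eqn:D}) then gives ${^t}\bm vH^{-1}\bm v\leq(2t+2)\mathcal D(\bm y)\leq4t\mathcal D(\bm y)$.

Every $\bm u\in\mathbb R^n$ satisfies ${^t}\bm u_UA\bm u_U\leq{^t}\bm uH^{-1}\bm u$, because the left-hand side is the minimum of the right-hand side over $\bm u_E$. Take $\bm u=S\bm v$. Since $A^2\leq A$ and $SH^{-1}S\leq H^{-1}$, we obtain $\|AS'\bm y\|^2\leq4t\mathcal D(\bm y)$. Therefore
\begin{align}
\|A\bm e\|^2&\leq\left(\|F\|+\sqrt{4t\mathcal D(\bm y)}\right)^2\\
&\leq(1+4t)\left(\|F\|^2+\mathcal D(\bm y)\right)\ \ (\text{by the Cauchy-Schwarz inequality})\\
&\leq10\,t\,g(\bm z)\ \ (\text{from }(\ref{eqn:coco})).
\end{align}
\hfill$\square$

\begin{lemma}
\label{lem:det}
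We have $0\leq\ln\det H_{UU}\leq\ln\det H$. Removing a set $Y$ from $U$ decreases $\ln\det H_{UU}$ by at least $\sum_{i\in Y}(1-A_{ii})\geq0$. If $(\alpha,\beta,m)$ is admissible, then $\ln\det H\leq m\ln(1+\Lambda)+1$.
\end{lemma}
\noindent{\bf Proof:} The first claim follows from $H\geq I$. By Jacobi's identity for complementary minors, the removal multiplies the determinant by $\det A_{YY}$. By Hadamard's inequality, this is at most $\prod_{i\in Y}A_{ii}\leq\exp(-\sum_{i\in Y}(1-A_{ii}))$.

If $\rho_i\in[\alpha,\beta]$, then (\ref{eqn:si}) gives $\Lambda s_i^{2t}\leq\Lambda e^{-t/\sqrt K}\leq1/n$. There are at most $m$ other eigenvalues of $H$, including that of $\bm a$, and each is at most $1+\Lambda$.\hfill$\square$

\subsection{Two Uses of the Approximate Solver}
\begin{lemma}
\label{lem:calls}
Each of the following can be found with one solver call and $O(\mathcal M)$ further operations.
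\begin{itemize}
\item[\rm(i)] An index $i$ with $z_i^\ast>0$.
\item[\rm(ii)] Given $S'$ and $\bm b'\neq\bm0$, a vector $\bm z$ with $\|\bm z-\bm z^\circ\|\leq B^{-\ell}\epsilon_0$, where $\epsilon_0\triangleq2\Lambda\|\bm b'\|$.
\end{itemize}
\end{lemma}
\noindent{\bf Proof:} (i) Let $\bm p={^t}(p_1,\dots,p_n)$. Since $\widetilde Q$ is equidistant, $(P^i,\widetilde Q)-p_i^2/2$ does not depend on $i$, so $G\widetilde{\bm x}-\bm p/2$ is parallel to $\bm a$. Hence $\Pi G\Pi(\bm x^\ast-\widetilde{\bm x})=\Pi(G\bm x^\ast-\bm p/2)$. This vector has norm at most $3\sqrt n/2\leq n$, because $\|\bm x^\ast\|_1\leq1$. It follows that $\|M(\bm x^\ast-\widetilde{\bm x})\|\leq\xi$ and $\|\widetilde{\bm x}\|\leq1+\xi^2$. Reading (\ref{eqn:KKT}) at an index with $x_i^\ast>0$, we get $|\tau|\leq\sqrt n\,\theta\xi\leq\Lambda$.

Put $X=M+\Lambda^6\bm a{^t}\bm a$. Let $\bm x^1$ minimize ${^t}(\bm x-\widetilde{\bm x})X(\bm x-\widetilde{\bm x})$ over $\bm x\geq\bm0$, and put $\bm w^1=X(\bm x^1-\widetilde{\bm x})$ and $\bm e=\bm x^1-\bm x^\ast$. The pairs $(\bm x^1,\bm w^1)$ and $(\bm x^\ast,\bm w^\ast)$ are non-negative and complementary, so
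\begin{align}
0\geq(\bm w^1-\bm w^\ast,\bm e)={^t}\bm eM\bm e+\Lambda^6(\bm a,\bm e)^2-\tau(\bm a,\bm e)\geq\frac{\|\bm e\|^2}{\xi}-\frac{\tau^2}{2\Lambda^6}.
\end{align}
Thus $\|\bm e\|\leq\Lambda^{-3/2}<1/(2\Lambda)$. Since $\ell\geq8$, a solver call applies to $X$ and $\bm q=-X\widetilde{\bm x}$, and it returns a point at distance less than $1/\Lambda$ from $\bm x^\ast$. As $\max_ix_i^\ast\geq1/(n\theta)\geq2/\Lambda$, the index of its largest component has $x_i^\ast>0$.

(ii) Put $X=(I+S')^{-1}(I-S')$ and $\bm q=-(I+S')^{-1}\bm b'$. By Lemma \ref{lem:reduced}, $X$ is symmetric with eigenvalues in $[1/(4\Lambda),4\Lambda]$, and $\|\bm q\|\leq\epsilon_0$. The first equation of (\ref{eqn:back}) is equivalent to $\bm w^\ast_U=X\bm x_U^\ast+\bm q$. Hence $\bm x_U^\ast$ minimizes $\frac12{^t}\bm xX\bm x+(\bm q,\bm x)$ over $\bm x\geq\bm0$. A solver call for $X$ and $\bm q/\epsilon_0$ gives, after rescaling, $\bm x$ with $\|\bm x-\bm x_U^\ast\|\leq\delta\epsilon_0$. Then $\bm z=\bm x-X\bm x-\bm q$ has error at most $(1+4\Lambda)\delta\epsilon_0\leq B^{-\ell}\epsilon_0$.\hfill$\square$

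\section{Multiplicative Recurrence Formula}
\subsection{Recurrence Formula for $\bm z^N$}
The input is $\bm z^0\in\mathbb R^U$, a radius $r>0$, and a number of steps $T$. Put $\gamma\triangleq1/(8r\ell)$. Each $i\in U$ has two weights with initial values $u_i^0=v_i^0=r/n$, and a counter with initial value 0. For $N=0,\dots,T-1$, let $F^N\triangleq F(\bm z^N)$ and
\begin{align}
u_i^{N+1}=u_i^N(1-\gamma F_i^N),\qquad v_i^{N+1}=v_i^N(1+\gamma F_i^N).\label{eqn:rec1}
\end{align}
Write $w_i^N\triangleq u_i^N+v_i^N$ and $\bm\zeta^N\triangleq\bm z^0+\bm u^N-\bm v^N$. In step $N$, add
\begin{align}
\gamma w_i^N+T\gamma^2(F_i^N)^2\label{eqn:rec2}
\end{align}
to the counter of $i$, and then set
\begin{align}
z_i^{N+1}=\begin{cases}\zeta_i^{N+1}&\text{if the counter exceeds }1/16,\\ z_i^N&\text{otherwise.}\end{cases}\label{eqn:rec3}
\end{align}
In the first case, the counter is reset to 0 and we say that $i$ is {\it refreshed}.

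\begin{remark}
\rm The vector $\bm z^N$ is a delayed copy of $\bm\zeta^N$. Updating $F^N$ to $F^{N+1}$ takes one column of $S'$ for each refreshed index. Everything else in a step takes $O(n)$ operations.
\end{remark}

\subsection{Analysis for Convergence}
\begin{theorem}
\label{the:recurrence}
If $\|\bm z^0-\bm z^\circ\|_1\leq r$, then (\ref{eqn:rec1})--(\ref{eqn:rec3}) make at most $6T$ refreshes in total, and
\begin{align}
\sum_{N=0}^{T-1}g(\bm z^N)\leq8r^2\ell^2.
\end{align}
\end{theorem}
\noindent{\bf Proof:} Put $W^N\triangleq\sum_iw_i^N$. We prove by induction on $N'\leq T$ that
\begin{align}
W^{N'}+\gamma\sum_{N<N'}g(\bm z^N)\leq r\ell,\qquad\gamma\|F^{N'}\|\leq\frac12.\label{eqn:induction}
\end{align}
Assume $\gamma\|F^N\|\leq1/2$ for all $N<N'$. Then all weights up to time $N'$ are positive.

First, we estimate the delay. Fix $i$, and split $\{0,\dots,N'\}$ into maximal intervals $[N_0,N_1]$ such that $i$ is not refreshed in steps $N_0,\dots,N_1-1$. On such an interval, $z_i^N=\zeta_i^{N_0}$. With $\nu=N_1-N_0\leq T$ and sums over $N_0\leq N<N_1$, the counter gives
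\begin{align}
\sum\gamma w_i^N\leq\frac1{16},\qquad
\sum\gamma|F_i^N|\leq\left(\nu\gamma^2\sum(F_i^N)^2\right)^{1/2}\leq\frac14.
\end{align}
By the second inequality and (\ref{eqn:rec1}), $3/4\leq w_i^N/w_i^{N_0}\leq e^{1/4}\leq4/3$ on the interval. Therefore
\begin{align}
|z_i^N-z_i^0|\leq w_i^{N_0}\leq\frac43w_i^N,\qquad
\nu\gamma w_i^N\leq\frac43\cdot\frac43\cdot\frac1{16}=\frac19.\label{eqn:interval}
\end{align}
We have $\zeta_i^{N+1}-\zeta_i^N=-\gamma w_i^NF_i^N$. Hence, at each of the $\nu$ times $N_0+1,\dots,N_1$, the square of $\zeta_i-z_i$ is at most $(9\nu)^{-2}\,\nu\sum(F_i^N)^2$. Summing over these times, the intervals, and $i$, we obtain
\begin{align}
\sum_{N\leq N'}\|\bm\zeta^N-\bm z^N\|^2\leq\frac1{81}\sum_{N<N'}\|F^N\|^2.\label{eqn:delay}
\end{align}

Next, let $\bm u^\circ,\bm v^\circ\geq\bm0$ be the positive and negative parts of $\bm z^\circ-\bm z^0$, and define
\begin{align}
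\Psi^N\triangleq W^N-\sum_{i\in U}\left(u_i^\circ\ln\frac{nu_i^N}{r}+v_i^\circ\ln\frac{nv_i^N}{r}\right).
\end{align}
We have $\Psi^0\leq2r$. Since $\ln x\leq x/2$ and $\sum_i(u_i^\circ+v_i^\circ)\leq r$, we also have $\Psi^N\geq W^N/2-r\ln n$. From (\ref{eqn:rec1}), $W^{N+1}-W^N=-\gamma(F^N,\bm\zeta^N-\bm z^0)$. Using $\ln(1+x)\geq x-x^2$ for $|x|\leq1/2$, we get
\begin{align}
\Psi^{N+1}-\Psi^N&\leq-\gamma(F^N,\bm\zeta^N-\bm z^\circ)+\gamma^2r\|F^N\|^2\\
&\leq-\gamma g(\bm z^N)+\gamma\|F^N\|\,\|\bm\zeta^N-\bm z^N\|+\frac\gamma8\|F^N\|^2 .
\end{align}
We sum over $N<N'$ and use (\ref{eqn:delay}) with the Cauchy-Schwarz inequality. By (\ref{eqn:g}), $(1/9+1/8)\|F^N\|^2\leq g(\bm z^N)/2$, so
\begin{align}
\frac{W^{N'}}2-r\ln n\leq\Psi^{N'}\leq2r-\frac\gamma2\sum_{N<N'}g(\bm z^N).
\end{align}
As $4+2\ln n\leq\ell$, this gives the first inequality of (\ref{eqn:induction}). Then (\ref{eqn:interval}) gives $\|\bm z^{N'}-\bm z^\circ\|_1\leq r+\frac43r\ell\leq2r\ell$. By (\ref{eqn:residual}), $\gamma\|F^{N'}\|\leq4\gamma r\ell=1/2$. The induction is complete, and the bound on $\sum_Ng(\bm z^N)$ follows.

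Finally, by (\ref{eqn:g}) and (\ref{eqn:induction}), the sum of (\ref{eqn:rec2}) over all $i$ and $N$ is at most $T\gamma r\ell+2T\gamma r\ell=3T/8$. Each refresh uses more than $1/16$ of this sum, so there are at most $6T$ refreshes.\hfill$\square$

\subsection{Halving the Error}
For a positive integer $k$, define
\begin{align}
\pi_i\triangleq\frac1k+8000(1-A_{ii}),\qquad\pi(C)\triangleq\sum_{i\in C}\pi_i\ \ (C\subset U).\label{eqn:pi}
\end{align}
A set with bounded $\pi(C)$ has $O(k)$ elements and little overlap with the slow modes. We have not tried to optimize the numerical constants.

\smallskip

\noindent\underline{Procedure ${\rm Halve}(\bm z^0,k,\epsilon)$}

Run (\ref{eqn:rec1})--(\ref{eqn:rec3}) with $r=3\sqrt k\,\epsilon$ and $T=2^{21}t\ell^2k$. Compute
\begin{align}
\overline{\bm z}\triangleq\frac1T\sum_{N=0}^{T-1}\bm z^N,\qquad
\widehat{\bm z}\triangleq\bm z^0+A(\overline{\bm z}-\bm z^0).
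\end{align}
Return the vector $\bm z$ with $z_i=\widehat z_i$ if $\widehat z_i^{\,2}>\pi_i\epsilon^2/100$, and $z_i=0$ otherwise. The procedure {\it aborts} as soon as more than $6T$ refreshes are required, or if $\pi({\rm supp}\,\bm z)>3$.

\smallskip

We only use inputs with $\pi({\rm supp}\,\bm z^0)\leq3$. Then $\bm z^0$ and $\bm z$ have at most $3k$ nonzero components, and $\overline{\bm z}-\bm z^0$ has at most $6T$. Thus the procedure, together with the computation of $Y(\bm z)$, takes $O(nT)$ operations and reads $O(T)$ columns of $S'$ and $A$. Note that $T=\tO(k\sqrt K)$.

\begin{lemma}
\label{lem:halve}
Suppose that a set $C\subset U$ satisfies $\pi(C)\leq2$ and $\sum_{i\in U\setminus C}|z_i^\circ|\leq\epsilon/40$. If $\|\bm z^0-\bm z^\circ\|\leq\epsilon$ and $\pi({\rm supp}\,\bm z^0)\leq3$, then ${\rm Halve}(\bm z^0,k,\epsilon)$ does not abort, and $\|\bm z-\bm z^\circ\|\leq\epsilon/2$.
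\end{lemma}
\noindent{\bf Proof:} Put $Z=C\cup{\rm supp}\,\bm z^0$. Since $\pi(Z)\leq5$, we have $|Z|\leq5k$ and ${\rm tr}\,(I-A)_{ZZ}\leq1/1600$. Write $\bm z^0-\bm z^\circ=\bm e+\bm e'$, where $\bm e$ is supported in $Z$ and $\bm e'$ outside $Z$. Then $\|\bm e\|\leq\epsilon$ and $\|\bm e'\|_1\leq\epsilon/40$, so $\|\bm z^0-\bm z^\circ\|_1\leq r$. By Theorem \ref{the:recurrence}, there are at most $6T$ refreshes. By the same theorem, (\ref{eqn:g}) and convexity,
\begin{align}
\|A(\overline{\bm z}-\bm z^\circ)\|^2\leq80\,t\,r^2\ell^2/T\leq(\epsilon/40)^2.
\end{align}
Also, $\|(I-A)\bm e\|^2\leq{^t}\bm e(I-A)\bm e\leq\epsilon^2\,{\rm tr}\,(I-A)_{ZZ}\leq(\epsilon/40)^2$. From
\begin{align}
\widehat{\bm z}-\bm z^\circ=(I-A)(\bm e+\bm e')+A(\overline{\bm z}-\bm z^\circ),
\end{align}
we obtain $\|\widehat{\bm z}-\bm z^\circ\|\leq3\epsilon/40$.

Let $\bm z^C$ agree with $\bm z^\circ$ on $C$ and vanish elsewhere. Then $\|\widehat{\bm z}-\bm z^C\|\leq\epsilon/10$. The retained indices outside $C$ therefore have total $\pi$ at most 1, and $\pi({\rm supp}\,\bm z)\leq3$. The discarded components of $\widehat{\bm z}$ inside $C$ have norm at most $\sqrt2\,\epsilon/10$. Hence $\|\bm z-\bm z^\circ\|\leq(1+\sqrt2)\epsilon/10+\epsilon/40\leq\epsilon/2$.\hfill$\square$

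\section{Exact Algorithm and its Analysis}
\subsection{Exact Algorithm}
Compute $\widetilde{\bm x}$ by solving a linear system \cite[Theorem 2]{NT}, and then compute $S,\bm b,H$. Let $E$ consist of the index given by Lemma \ref{lem:calls}(i). Repeat the following {\it round}.

\begin{itemize}
\item[1.] If $U=\emptyset$ or $\bm b'=\bm0$, compute $\bm z^\ast$ from (\ref{eqn:back}) with $\bm z^\circ=\bm0$, output $\bm\lambda^\ast$, and stop. Otherwise put $\epsilon_0=2\Lambda\|\bm b'\|$ and $\epsilon_h=2^{-h}\epsilon_0$.
\item[2.] For $k=1,2,4,\dots$ with $k\leq2n/m$, do the following. Start from $\bm z=\bm0$. For $h=0,1,\dots$ with $\epsilon_h>B^{-\ell}\epsilon_0$, replace $\bm z$ by ${\rm Halve}(\bm z,k,\epsilon_h)$. If the procedure aborts, pass to the next $k$. As soon as $|Y(\bm z)|\geq k/4$, go to Step 4.
\item[3.] Compute $\bm z$ by Lemma \ref{lem:calls}(ii).
\item[4.] Move $Y(\bm z)$ from $U$ to $E$, with the signs of $\bm z$. Update $S',\bm b',A$.
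\end{itemize}

\subsection{Number of Solver Calls and Iterations}
\begin{lemma}
\label{lem:round}
If a round reaches Step 3, then the set $Y$ moved in Step 4 satisfies
\begin{align}
|Y|>\frac nm\qquad\text{or}\qquad\sum_{i\in Y}(1-A_{ii})>\frac1{8000}.\label{eqn:dichotomy}
\end{align}
\end{lemma}
\noindent{\bf Proof:} By (\ref{eqn:residual}) at $\bm z=\bm0$, we have $\|\bm z^\circ\|\leq\epsilon_0\leq4\Lambda\|\bm z^\circ\|$. Define the increasing sets
\begin{align}
C_l\triangleq\left\{i\in U\,\middle|\,|z_i^\circ|>B^{-l}\epsilon_0\right\},\quad l=1,2,\dots.
\end{align}
Since $B>4\Lambda\sqrt n$, the set $C_1$ is not empty. Hence there is $l\leq\lceil\log_2n\rceil$ with $|C_{l+1}|\leq2|C_l|$. Put $C=C_{l+1}$ and $\vartheta=B^{-l}\epsilon_0$. As $l+2\leq\ell$ and $B\geq5\Lambda$, Lemmas \ref{lem:certificate} and \ref{lem:calls}(ii) give $C\subset Y$.

Suppose that (\ref{eqn:dichotomy}) fails. Let $k$ be the power of two with $|C|\leq k<2|C|$. Then $k\leq2n/m$, so this $k$ was tried in Step 2, and $\pi(C)\leq2$ by (\ref{eqn:pi}). Moreover,
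\begin{align}
\sum_{i\in U\setminus C}|z_i^\circ|\leq\frac{n\vartheta}{B}=\frac1{40}\cdot\frac{\vartheta}{5\Lambda}.
\end{align}
Thus Lemma \ref{lem:halve} applies successively to every $h$ with $\epsilon_h>\vartheta/(5\Lambda)$, and all these $h$ are in the range of Step 2. After the last of them, $\|\bm z-\bm z^\circ\|\leq\vartheta/(5\Lambda)$. By Lemma \ref{lem:certificate}, $Y(\bm z)$ then contains $C_l$, and $|C_l|\geq|C|/2>k/4$. So the round would have skipped Step 3, a contradiction.\hfill$\square$

\begin{theorem}
\label{the:count}
For every triple $(\alpha,\beta,m)$, the algorithm stops and outputs $\bm\lambda^\ast$. If the triple is admissible, it makes $O(m\log\Lambda)$ solver calls. In that case, all executions of Step 2 together take $\tO(n\sqrt K)$ steps of the recurrence formula and $\tO(n^2\sqrt K)$ operations, apart from reading $\tO(n\sqrt K)$ columns of $S'$ and $A$.
\end{theorem}
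\noindent{\bf Proof:} By Lemma \ref{lem:certificate}, every recorded sign is correct. The set moved in Step 4 is not empty, either by the test in Step 2 or by Lemma \ref{lem:round}. Hence the algorithm stops. When $\bm b'=\bm0$, (\ref{eqn:residual}) gives $\bm z^\circ=\bm0$, so the output is correct.

The first alternative of (\ref{eqn:dichotomy}) occurs at most $m$ times. For an admissible triple, Lemma \ref{lem:det} shows that the second occurs at most $8000(m\ln(1+\Lambda)+1)$ times. This bounds the number of solver calls.

Trying one value of $k$ takes $O(\ell\log B)$ calls of Halve, hence $\tO(k\sqrt K)$ steps and columns, with $O(n)$ operations for each. It remains to add up all the values of $k$ that are tried. In a round that skips Step 3, their sum is at most $8|Y|$, so these rounds contribute at most $8n$. In each of the other $O(m\log\Lambda)$ rounds, their sum is at most $4n/m$. The total is $O(n\log\Lambda)$.\hfill$\square$

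\subsection{Computational Complexity}
We now obtain the main theorem.

\begin{theorem}
\label{the:main}
Let $P^1,\dots,P^n$, $n\geq3$, be nonzero points satisfying the rank condition. There is a deterministic algorithm which, given only ${^t}\Phi\Phi$, computes the barycentric coordinate $\bm\lambda^\ast$ of the center of the SEB exactly. For every $0\leq j\leq n-2$, its computational complexity is bounded as follows.
\begin{itemize}
\item[\rm(i)] With ordinary matrix multiplication, it is
\begin{align}
\tO\left(n^2K_j^{1/2}+(j+1)n^3\right).
\end{align}
In particular, it is $\tO(n^3+\kappa^{1/3}n^{7/3})$.
\item[\rm(ii)] With fast matrix multiplication, it is
\begin{align}
n^{o(1)}\,\tO\left(n^2K_j^{1/2}+n^{5/2}K_j^{1/4}+(j+1)n^{9/4}\right).
\end{align}
In particular, it is $n^{o(1)}\,\tO(\kappa^{1/5}n^{49/20}+\kappa^{1/3}n^{25/12})$.
\end{itemize}
\end{theorem}
\noindent{\bf Proof:} First, fix an admissible triple. The preparation and the final linear system cost $\tO(\mathcal M)$. We carry out Step 4 one index at a time. Let $\bm c$ and $\bm c'$ be the $i$-th columns of $S'$ and $A$. By the quotient property of Schur complements, moving $i$ to $E$ amounts to the updates
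\begin{align}
S'\leftarrow S'+\frac{\bm c\,{^t}\bm c}{\sigma_i-S'_{ii}},\quad
\bm b'\leftarrow\bm b'+\frac{b_i'\,\bm c}{\sigma_i-S'_{ii}},\quad
A\leftarrow A-\frac{\bm c'\,{^t}\bm c'}{A_{ii}},\label{eqn:update}
\end{align}
with the old values on the right-hand sides, followed by deletion of the index $i$. The denominators are nonzero, because $\|S'\|<1$ and $A$ is positive definite. All updates together cost $O(n^3)$. By Theorem \ref{the:count}, the total with ordinary multiplication is
\begin{align}
\tO\left(n^2K^{1/2}+mn^3\right).\label{eqn:cost1}
\end{align}

With fast multiplication, put $p=\lceil n^{1/2}K^{-1/4}\rceil$. We update $\bm b'$ and the diagonal of $A$ immediately, but only store the rank-one terms of (\ref{eqn:update}). They are added to $S'$ and $A$ by rectangular matrix products whenever $p$ of them have accumulated, and before each solver call. A current column is then available in $O(np)$ operations. The columns needed in Steps 2 and 4 cost $\tO(n^2p\sqrt K)$, and the products cost $(n/p+\tO(m))\,n^{2+o(1)}$. Including the solver calls, the total is
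\begin{align}
n^{o(1)}\,\tO\left(n^2K^{1/2}+n^{5/2}K^{1/4}+mn^{9/4}\right).\label{eqn:cost2}
\end{align}

Next, we remove the need to know a good triple. We run the algorithm for all $O(\log^3\Lambda)$ triples in which $\alpha,\beta,m$ are integer powers of two, interleave their operations, and stop when the first run stops. Its output is correct by Theorem \ref{the:count}. Given $j$, take $l,l'$ attaining (\ref{eqn:Kj}). Round $\rho_l$ down, and round $\rho_{l'}$ and $j+1$ up, to powers of two. Since $\rho_l/2\geq1/\xi$, this is one of the triples tried. It is admissible, with $K\leq4K_j$ and $m\leq2(j+1)$. So (\ref{eqn:cost1}) and (\ref{eqn:cost2}) give the displayed bounds.

Finally, Lemma \ref{lem:eigen} gives $(j+1)\rho_{n-j}\leq1$, and therefore
\begin{align}
K_j\leq\frac{\rho_{n-j}}{\rho_2}\leq\frac{\kappa+1}{j+1}.
\end{align}
The bounds in terms of $\kappa$ follow by taking $j+1=\lceil\kappa^{1/3}n^{-2/3}\rceil$ in (i), and $j+1=\lceil(\kappa n)^{1/5}+\kappa^{1/3}n^{-1/6}\rceil$ in (ii). If this $j$ exceeds $n-2$, we take $j=n-2$ instead, for which $K_j=1$.\hfill$\square$

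\begin{remark}
\rm By (i) with $j=0$, the exact center costs $\tO(n^3)$ operations whenever $\rho_n/\rho_2\leq n^2$. Up to logarithms, this is the cost of computing the equidistant point by Gaussian elimination.
\end{remark}

\section{Examples}
We evaluate Theorem \ref{the:main}(ii) for two families in which $\kappa$ can be an arbitrarily high power of $n$. Factors $n^{o(1)}$ and logarithmic factors are omitted.

\begin{example}
\rm Take $n-j$ orthonormal vectors and add $j\leq(n-2)/2$ arbitrary nonzero points, keeping the rank condition. On the vectors of $\bm a^\perp$ that vanish at the added indices, the quadratic form $G$ is the identity. They form a subspace of codimension $j$ in $\bm a^\perp$, so the interlacing theorem gives $K_{2j}=1$. For $j\leq n^{1/4}$, the complexity is therefore $n^{5/2}$.

By placing one added point close to another point, we can make $\kappa$ and $K_0$ as large as we wish, in the manner of \cite[Appendix B]{NT}. Then (\ref{eqn:old}) grows linearly in $\kappa$, and (\ref{eqn:baseline}) becomes $n^{13/4}$.
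\end{example}

\begin{example}
\rm Suppose that the spectrum decays by a power law, $\rho_{n+1-i}=\Theta(\rho_n\,i^{-\nu})$ for $1\leq i\leq n-1$, with a constant $\nu\geq2$. Then $K_0=\Theta(n^\nu)$ and $\kappa=\Omega(n^\nu)$, so (\ref{eqn:baseline}) is again $n^{13/4}$. For $j=\lfloor n^{1-2/\nu}\rfloor$, we have $K_j=O(n^2)$, and the complexity is at most $n^3+n^{13/4-2/\nu}$. This is a polynomial improvement for every $\nu$.
\end{example}

\section{Conclusion and Future Work}
Under the rank condition, we replaced the bound $O(\kappa n^2\log(1/\epsilon))$ of \cite{NT} for approximating the equidistant point by the bound $\tO(n^3+\kappa^{1/3}n^{7/3})$ for computing the center of the SEB exactly, and by a smaller bound with fast matrix multiplication. The algorithm combines Gaussian elimination with a multiplicative recurrence formula. The total number of steps depends on the square root of a trimmed condition number, and each discarded eigenvalue costs $\tO(1)$ approximate solutions.

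When the spectrum splits into two very distant parts, each containing a constant fraction of the eigenvalues, our bound is no better than (\ref{eqn:baseline}). It remains open whether $\tO(n^3)$ operations suffice in that case. Other questions are the extension of these bounds to affinely dependent points, and the behavior of the algorithm in finite precision, which we have not examined.

\appendix
\def\thesection{Appendix \Alph{section}}
\section{Proof of Lemma \ref{lem:solver}}
\label{app:A}
We use the following result. Here $\omega$ is the exponent of square matrix multiplication, and $\alpha_0$ is the dual exponent.

\begin{lemma}
\label{lem:LP}
{\rm(van den Brand \cite{vdB})} Consider a feasible linear program $\min\{(\bm c,\bm y)\mid\mathcal A\bm y=\bm f,\ \bm y\geq\bm0\}$ with $N$ variables and linearly independent rows, whose feasible points satisfy $\|\bm y\|_1\leq V$. For $0<\varepsilon\leq1$, a deterministic algorithm finds $\bm y\geq\bm0$ whose value exceeds the optimum by at most $\varepsilon V\|\bm c\|_\infty$, and such that
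\begin{align}
\|\mathcal A\bm y-\bm f\|_1\leq\varepsilon\Bigl(V\sum_{i,i'}|\mathcal A_{ii'}|+\|\bm f\|_1\Bigr).
\end{align}
It takes $(N^\omega+N^{5/2-\alpha_0/2}+N^{13/6})N^{o(1)}\log(N/\varepsilon)$ operations. With ordinary matrix multiplication, it takes $N^3\log^{O(1)}(N/\varepsilon)$ operations.
\end{lemma}
With $\omega\leq9/4$ and $\alpha_0\geq1/2$, the first bound is $N^{9/4+o(1)}\log(N/\varepsilon)$. We reduce the quadratic program to a linear program by a polyhedral approximation of logarithmic size, as in \cite{BN}, using the tent map expansion of the square \cite{Yar}.

\bigskip

\noindent{\bf Proof of Lemma \ref{lem:solver}:} On $[0,1]$, put $\varphi(y)=y(1-y)$ and $\psi(y)=\min\{2y,2-2y\}$. We have $4\varphi(y)=\psi(y)+\varphi(\psi(y))$, and $y+\varphi(y)$ is increasing. Hence, if $y_0\in[0,1]$ and
\begin{align}
0\leq y_l\leq\psi(y_{l-1}),\quad l=1,\dots,h,\label{eqn:tent}
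\end{align}
then $\sum_{l=1}^h4^{-l}y_l\leq\varphi(y_0)$. The choice $y_l=\psi(y_{l-1})$ attains this bound up to $4^{-h}$. The conditions (\ref{eqn:tent}) are linear inequalities.

The minimizer satisfies ${^t}\bm xX\bm x=-(\bm q,\bm x)$, so it lies in the box $0\leq x_i\leq\delta^{-2}$. Let $X={^t}CC$ be the Cholesky factorization. On the box, $|(C\bm x)_i|\leq\delta^{-3}$. Thus the affine functions $y_{i0}\triangleq(1+\delta^3(C\bm x)_i)/2$ take values in $[0,1]$, and $(C\bm x)_i^2=\delta^{-6}(1-4\varphi(y_{i0}))$. Consider the linear program that minimizes
\begin{align}
(\bm q,\bm x)+\frac{\delta^{-6}}2\sum_i\Bigl(1-4\sum_{l=1}^h4^{-l}y_{il}\Bigr)\label{eqn:LPobjective}
\end{align}
over the box, subject to (\ref{eqn:tent}) for each $i$. At a feasible point, (\ref{eqn:LPobjective}) is at least the quadratic objective at $\bm x$. For a suitable $h=O(\log(1/\delta))$, the two optimal values differ by at most $2n\delta^{-6}4^{-h}\leq\delta^3/4$.

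Adding one slack variable to each inequality gives a standard form with independent rows and $O(nh)$ variables. Its data and feasible points are bounded by $\delta^{-O(1)}$. For any constant $c$, Lemma \ref{lem:LP} therefore gives, in $\mathcal M\log^{O(1)}(1/\delta)$ operations, a non-negative point whose objective error and total constraint violation are at most $\delta^c$.

We make this point feasible. Replace $x_i$ by $\min\{x_i,\delta^{-2}\}$, and then replace $y_{il}$ by $\min\{y_{il},\psi(y_{i,l-1})\}$ for $l=1,\dots,h$. The value $y_{i0}$ changes by at most $\delta^c$, and $y_{il}$ changes by at most $\delta^c$ plus twice the change of $y_{i,l-1}$. So every variable changes by at most $2^{h+1}\delta^c=\delta^{c-O(1)}$. For a sufficiently large constant $c$, the resulting feasible point is optimal for (\ref{eqn:LPobjective}) up to $\delta^3/4$. Its $\bm x$ is then optimal for the quadratic program up to $\delta^3/2$. Since $X\geq\delta I$, it is within distance $\delta$ of the minimizer.\hfill$\square$

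\end{document}
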